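# Exact Inference for Implicit State-Space Models in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many state-space models can be simulated but have no computable transition density. Given $T$ observations, the particle marginal Metropolis–Hastings algorithm samples their posterior at a cost of order $T^2$ per effective sample. For the correlated pseudo-marginal method, experiments suggest a cost of order $T^{1+k/(k+1)}$, where $k$ is the state dimension. We construct a Markov chain which uses only the simulator and the observation density and leaves the posterior exactly invariant. For strongly mixing models with $s\ge1$ derivatives in the state, an iteration has expected cost $O(T^{1+k/(k+2s)+\eta})$ for any $\eta>0$. Its integrated autocorrelation times are asymptotically no larger than those of the Metropolis–Hastings algorithm run with the true likelihood. Smooth models therefore cost $O(T^{1+\eta})$ in every fixed dimension. The simulator may be chaotic, and may depend on its noise in any measurable way. We also prove that correlation is necessary: on the same class of models, an algorithm that cannot reuse the noise needs order $T^2$ simulations per effective sample.

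**Keywords:** Common random numbers; Computational complexity; Intractable likelihood; Metropolis–Hastings algorithm; Particle filter; State-space model.

## 1 Introduction

Suppose that $T$ observations arise from a state-space model with parameter $\theta$, and that we wish to sample the posterior $\pi(\theta)$. The model is *implicit* if its latent process is available only through a program which maps the current state and some noise to the next state. Neither the likelihood nor the transition density can then be evaluated, so the Metropolis–Hastings (MH) algorithm cannot be run directly.

The pseudo-marginal (PM) algorithm replaces the likelihood by an unbiased estimator from a particle filter [1, 2]. It is exact, in the sense that $\pi$ is a marginal of its invariant law. However, the number of particles must be proportional to $T$ [3], so an iteration costs order $T^2$.

Deligiannidis, Doucet and Pitt [7] proposed to reduce this cost by correlating the noise used at successive iterations; see also [5]. Their analysis and experiments suggest that this correlated pseudo-marginal (CPM) method costs $T^{3/2}$ for random effects models and $T^{1+k/(k+1)}$ for state-space models of dimension $k$. They identify two obstacles to doing better. Highly correlated noise mixes slowly, and resampling destroys correlation to an extent that grows with $k$.

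Other couplings of particle filters have since been proposed [10, 13, 20], but we know of no published proof of a subquadratic bound for the resulting chains. Backward sampling scales much better with $T$ [15, 23], but requires transition densities or simulations that can be made to meet exactly [6]. Fitting a metamodel to simulated loglikelihoods is also scalable [18], at the price of a bias.

We show here that both obstacles can be removed without losing exactness. For strongly mixing models with $s$ derivatives in the state, we obtain the statistical efficiency of the ideal MH algorithm at an expected cost per iteration of
$$
O\big(T^{1+k/(k+2s)+\eta}\big),\qquad \eta>0\text{ arbitrary}.
$$
One derivative already improves on the exponent suggested for CPM in every dimension, and smooth models have almost linear cost. We assume no contraction of the dynamics and no regularity in the noise.

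Two lower bounds put this result in context. Without control of the noise, the cost per effective sample is at least of order $T^2$. Even with such control, estimating the likelihood within a factor of two costs order $T^2$. Sampling the posterior is thus much cheaper than estimating the likelihood at a single point.

The construction has three ingredients.

1. All particles share a small pool of noise values at each time. Averaging over all paths through the pools gives an unbiased likelihood estimator. We show that it is stable in $\theta$ and almost a product of local factors, even when individual trajectories are chaotic.
2. This average can be approximated without bias, at a rate that involves the dimension of the state but not that of the noise.
3. The estimator remains very noisy. We cancel its error by drawing the pools from a law tilted by the local factors. They can then be completely refreshed at every iteration.

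Section 2 describes the algorithm. Section 3 controls the error in its acceptance ratio, and Section 4 gives the efficiency theorem and the lower bounds. Examples and limitations follow in Sections 5 and 6. Proofs are collected in the Supplementary Material.

## 2 Metropolis–Hastings and pooled pseudo-marginal schemes

### 2.1 The model and the ideal algorithm

Let $\mathsf X$ be the cube $[0,1]^k$ or the flat torus $\mathbb R^k/\mathbb Z^k$, and let $\Theta\subseteq\mathbb R^d$ be open and convex. Let $m$ be a probability measure on an arbitrary standard Borel space. The latent process is
$$
X_0=x_*,\qquad X_t=\Xi_t(X_{t-1},A_t;\theta),\qquad A_t\overset{\text{i.i.d.}}{\sim}m .
$$
A random initial state can be absorbed into $\Xi_1$. The data are fixed and enter through strictly positive weights $\omega_t(x,u;\theta)$. For an observation density $g_\theta$, one takes $\omega_t(x,u;\theta)=g_\theta\{y_t\mid\Xi_t(x,u;\theta)\}$.

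For a noise path $a=(a_1,\dots,a_T)$ with associated states $x_t$, put
$$
G_\theta(a)=\prod_{t=1}^T\omega_t(x_{t-1},a_t;\theta),\qquad
Z(\theta)=\int G_\theta\,\mathrm dm^{\otimes T},\qquad
\mathbb Q_\theta=\frac{G_\theta\,m^{\otimes T}}{Z(\theta)} .
$$
Thus $Z(\theta)$, assumed finite, is the likelihood, and $\mathbb Q_\theta$ is the smoothing distribution. The posterior is $\pi(\theta)\propto p_0(\theta)Z(\theta)$ for a prior density $p_0$.

The ideal kernel $Q_{\rm ex}$ proposes from a density $q(\theta,\theta')$ and accepts with probability
$$
\alpha_{\rm ex}=\min(1,r_{\rm ex}),\qquad
r_{\rm ex}(\theta,\theta')=\frac{\pi(\theta')q(\theta',\theta)}{\pi(\theta)q(\theta,\theta')}.
$$

We charge one unit for a random draw, an arithmetic operation, or an evaluation of $\Xi_t$ or $\omega_t$. No derivative or transition density is ever evaluated.

### 2.2 A particle filter with pooled noise

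Fix positive integers $M,N,L,s$. A *pool* is an array $U=(U_t^i)_{t\le T,\,i\le M}$ of noise values. Omitting $\theta$, define
$$
K_tf(x)=\int\omega_t(x,u)f\{\Xi_t(x,u)\}\,m(\mathrm du),\qquad
K_t^Uf(x)=\frac1M\sum_{i=1}^M\omega_t(x,U_t^i)f\{\Xi_t(x,U_t^i)\}.
$$
Write $K_{t,t'}=K_{t+1}\cdots K_{t'}$ and $H_{t,t'}=K_{t,t'}1$, and define $K^U_{t,t'}$ and $H^U_{t,t'}$ in the same way. The quantity
$$
Z^U(\theta)=H^U_{0,T}(x_*)
$$
is the average of $G_\theta$ over the $M^T$ paths through the pool. It is unbiased for $Z(\theta)$ when the entries of $U$ are independent with law $m$.

To approximate it, divide $\mathsf X$ into cubes of side $r=1/\lceil N^{1/k}\rceil$. Let $\mathcal I$ denote interpolation on each cube by a polynomial of degree at most $s-1$ in each coordinate. The nodes are a scaled copy of one fixed product grid of $s^k$ interior points. Define
$$
\widetilde H_{t',t'}=1,\qquad \widetilde H_{t-1,t'}=\mathcal I K_t^U\widetilde H_{t,t'} .
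$$
Each step of this recursion costs $O(MN)$.

> **Algorithm 1. Pooled filter on a window $(t',t'']$, given $\theta$ and $U$**
>
> 1. Set $\psi_{t'}=1$. For $t'<t\le t''$, set $\psi_t=\widetilde H_{t,\min(t+L,t'')}$, replacing any nonpositive value by $1$. Set $X^j_{t'}=x_*$ for $j\le N$.
> 2. For $t=t'+1,\dots,t''$, compute
> $$w_t^{ji}=\omega_t(X^j_{t-1},U_t^i)\,\frac{\psi_t\{\Xi_t(X^j_{t-1},U_t^i)\}}{\psi_{t-1}(X^j_{t-1})},\qquad \bar w_t=\frac1{NM}\sum_{j,i}w_t^{ji}.$$
> Each of $N$ new particles independently selects a pair $(j,i)$ with probability proportional to $w_t^{ji}$, and is placed at $\Xi_t(X^j_{t-1},U_t^i)$.
> 3. Return $\widehat Z_{t',t''}=\prod_t\bar w_t$ and the noise path of a uniformly chosen terminal particle.

A *conditional run* on $(0,T]$, given a noise path $a$, proceeds as follows. Draw independent uniform indices $i_1,\dots,i_T\le M$ and $j_0,\dots,j_T\le N$. Put $U_t^{i_t}=a_t$ and draw all other entries independently from $m$. Run Algorithm 1 with this pool, forcing particle $j_t$ to select $(j_{t-1},i_t)$ at each time $t$, and choose $j_T$ at the end.

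### 2.3 The pooled pseudo-marginal algorithm

Let $t_b=\min(bL,T)$, and call $(t_{b-1},t_b]$ block $b$, for $1\le b\le b_T=\lceil T/L\rceil$. At a parameter value $\bar\theta$, two runs of Algorithm 1 with the same pool and independent selections give
$$
\widehat\gamma_b=\widehat Z_{t_{b-1},t_{b+1}}\big/\widehat Z_{t_b,t_{b+1}},
$$
where the estimate on an empty window is $1$.

Let $R_b$ be the uniform variates used for the selections in these two runs. Let $V_b$ consist of $R_b$ and the part of the pool in block $b$, with $V_b$ empty for $b>b_T$. Then $\widehat\gamma_b$ is a function of $(V_b,V_{b+1})$. We write $\mathbb P$ and $\mathbb E$ for the product law of $V=(V_b)$ and its expectation.

Given a pilot draw $V^0\sim\mathbb P$, let $\sigma_b(V)$ be the ratio $\widehat\gamma_b(V)/\widehat\gamma_b(V^0)$ truncated to $[e^{-1/L},e^{1/L}]$. With the pilot held fixed, put
$$
S(V)=\prod_{b=1}^{b_T}\sigma_b(V),\qquad \mathbb P_S(\mathrm dV)=\frac{S(V)\,\mathbb P(\mathrm dV)}{\mathbb E(S)} .
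$$

We sample $\mathbb P_S$ exactly by recursion over the sites $1,\dots,b_T+1$. A single site is drawn from its law under $\mathbb P$. A longer interval is split in the middle, between sites $b$ and $b+1$, and its halves are sampled independently. Their concatenation is accepted with probability $e^{-1/L}\sigma_b$. Otherwise both halves are drawn again.

> **Algorithm 2. Pooled pseudo-marginal step from $(\theta,a)$**
>
> 1. Draw $\theta'\sim q(\theta,\cdot)$, rejecting if $\theta'\notin\Theta$. Draw a fresh pilot and define $S$ at $\bar\theta=(\theta+\theta')/2$.
> 2. Make a conditional run at $\theta$ given $a$, obtaining $U$ and $\widehat Z$. Complete $U$ to $V$ with fresh variates $(R_b)$.
> 3. Draw $V'\sim\mathbb P_S$. Run Algorithm 1 on $(0,T]$ at $\theta'$ with the pool of $V'$ and fresh selections, obtaining $\widehat Z'$ and $a'$.
> 4. Move to $(\theta',a')$ with probability
> $$\min\left\{1,\ \frac{p_0(\theta')q(\theta',\theta)}{p_0(\theta)q(\theta,\theta')}\ \frac{\widehat Z'/S(V')}{\widehat Z/S(V)}\right\}.\tag{1}$$

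We add a safeguard against very rare bad states. With probability $1/T$, decided before the iteration, Steps 2 and 3 instead use the ordinary conditional and unconditional particle filters of [1]. These have $T$ particles, independent noise and multinomial resampling, and we take $S=1$ in (1). Let $P$ be the resulting Markov kernel.

**Proposition 1.** *For any $M,N,L,s$, the kernel $P$ is reversible with respect to $\pi(\mathrm d\theta)\mathbb Q_\theta(\mathrm da)$. If $\log T\le L\le T$, the expected cost of an iteration is $O(TLMN)$ from every state.*

In particular, exactness requires no mixing or smoothness assumption.

### 2.4 Discussion

The components have several precedents. Sums over all paths through pools of states appear in embedded hidden Markov models [17], and $Z^U$ is a product-form estimator in the sense of [14]. Replacing the noise law at each stage by an empirical law is standard in stochastic programming [21]. Guiding particles by approximate backward functions is the principle of [9, 11, 19]. Here the functions $\psi_t$ are computed from the very pool that the particles use, so they also anticipate its sampling error.

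Cancelling an unknown normalising constant by an exact auxiliary draw is in the spirit of the exchange algorithm [16]. A midpoint parameter is used in [23], and recursive rejection in [12]. The aim of controlling a likelihood ratio while leaving each likelihood estimate noisy comes from [7].

## 3 Asymptotics of the likelihood ratio estimator

Let $\mathcal D$ consist of the partial derivatives in $x$ of orders $1,\dots,s$ and the first partial derivatives in $\theta$. The derivatives below are assumed to exist and to be continuous in $(x,\theta)$. All bounds are uniform in $t$, $T$, the states and the parameter, and $B\ge2$.

**Assumption 1.** For some probability measure $\mu$ on $\mathsf X$, we have $K_t(x,\mathrm dx')=\kappa_t(x,x';\theta)\mu(\mathrm dx')$, where $B^{-1}\le\kappa_t\le B$ and $|\partial\kappa_t|\le B$ for $\partial\in\mathcal D$.

**Assumption 2.** We have $B^{-1}\le\omega_t\le B$. For $\partial\in\mathcal D$,
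$$
|\partial\Xi_t(x,u;\theta)|+|\partial\omega_t(x,u;\theta)|\le\chi_t(u),
$$
where $m(\chi_t^p)\le B_p<\infty$ for every $p\ge1$.

Assumption 1 is the usual strong mixing condition, with smoothness in the starting point. The density $\kappa_t$ need not be computable. Assumption 2 allows $\Xi_t$ to expand distances for every value of the noise.

Fix $0<\epsilon\le1/(k+2)$ and, for $T\ge3$, choose
$$
L=\lceil(\log T)^2\rceil,\qquad M=\lceil T^\epsilon\rceil,\qquad N=\lceil T^{k/(k+2s)+\epsilon}\rceil .\tag{2}
$$
This tuning does not involve $B$ or the $B_p$.

Let $\bar\pi_\theta$ be the law of all the variables in Step 2 when $a\sim\mathbb Q_\theta$. Define
$$
W=\frac{\widehat Z}{Z(\theta)}\,\frac{\mathbb E(S)}{S(V)},\tag{3}
$$
and define $W'$ likewise from Step 3. The ratio in (1) is then $r_{\rm ex}W'/W$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and the tuning (2) hold. For every $j$ there is a constant $C_j$, independent of $T$, with the following property. If $|\theta-\bar\theta|\le T^{-1/2}\log T$, then under $\bar\pi_\theta$, with an independent pilot,*
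$$
\Pr\big(\log W>4T^{-\epsilon/8}\big)\le C_jT^{-j}.
$$

A first consequence is a smoother for the entire latent path which does not use transition densities.

**Corollary 3.** *Under the same assumptions, run Step 3 with $\theta'=\bar\theta=\theta$ and a fresh pilot. The law of the resulting noise path is within $CT^{-\epsilon/8}$ of $\mathbb Q_\theta$ in total variation, uniformly in $\theta$.*

## 4 Efficiency and lower bounds

### 4.1 Comparison with the ideal algorithm

For a nonconstant $h\in L^2(\pi)$, let $\bar h_n$ be the average of $h(\theta)$ over $n$ iterations. The integrated autocorrelation time, or inefficiency, is
$$
\mathrm{IF}(h,P)=\lim_{n\to\infty}n\operatorname{Var}(\bar h_n)/\operatorname{Var}_\pi(h),
$$
computed at stationarity. A regular posterior has width of order $T^{-1/2}$, and we consider proposals on this scale.

**Assumption 3.** $q(\theta,\theta')=0$ when $|\theta-\theta'|>T^{-1/2}\log T$.

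Our main result is the following.

**Theorem 4.** *Suppose that Assumptions 1–3 and the tuning (2) hold. An iteration of $P$ has expected cost at most*
$$
C\,T^{1+k/(k+2s)+2\epsilon}(\log T)^2,
$$
*and every nonconstant $h\in L^2(\pi)$ satisfies*
$$
1+\mathrm{IF}(h,P)\le\big(1+CT^{-\epsilon/8}\big)\{1+\mathrm{IF}(h,Q_{\rm ex})\}.\tag{4}
$$
*Suppose also that the chain starts with $\theta\sim\nu$, where $\nu\le\Lambda\pi$, and with the path of Corollary 3. Then, for all $n\ge1$ and $x>0$,*
$$
\Pr\{|\bar h_n-\pi(h)|>x\}\le CT^{-\epsilon/8}+\frac{C\Lambda\operatorname{Var}_\pi(h)\{1+\mathrm{IF}(h,Q_{\rm ex})\}}{nx^2}.\tag{5}
$$
*The constant $C$ does not depend on $T$, $p_0$, $q$ or $h$.*

Inequality (4) bounds the full autocorrelation sum at finite $T$. It therefore excludes a slowly mixing component of the kind found in [7, Section 4.3]. Inequality (5) shows that the latent path needs no expensive initialisation.

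If the assumptions hold for every $s$, we may take $s$ large and $\epsilon$ small. The cost per effective sample is then $O(T^{1+\eta})$ for any $\eta>0$, whenever the ideal algorithm has bounded inefficiency.

### 4.2 Two quadratic lower bounds

Say that an algorithm uses *independent simulation* if it accesses the dynamics only by requesting transitions, each generated with fresh noise that it does not see. It may choose times, states and parameters adaptively, and it knows the observation density.

**Theorem 5.** *There are universal constants $c,n_0>0$ such that the following hold for all $T\ge4$. All models below have $k=d=1$ and satisfy Assumptions 1 and 2 for every $s$, with universal constants.*

*(i) For each $n\ge n_0$, there are a function $|h|\le1$ and two models, with a common prior and observation density, with the following properties. Both posterior densities are within constant factors of that of $\mathcal N(0,1/T)$ restricted to $(-1,1)$. Any algorithm using independent simulation which estimates $\pi(h)$ within $n^{-1/2}$, with probability at least $3/4$ in both models, makes at least $cnT^2$ requests in expectation.*

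*(ii) There is a family of models on which any algorithm that estimates $Z(\theta)$ within a factor of two, with probability at least $3/4$, needs $cT^2$ evaluations of $(\Xi_t,\omega_t)$ in the worst case. This holds even if it chooses the noise.*

The ideal random walk has bounded inefficiency for the posteriors in (i). Hence (5) solves the same problem at cost $O(nT^{1+\eta})$ for large $T$, and reusing the noise gains almost a full factor $T$. Part (ii) shows that Theorem 4 cannot be obtained merely by building a more accurate likelihood estimator.

## 5 Applications

In both examples below, $\mathsf X$ is the torus. The observation density is bounded above and away from zero, and has bounded derivatives in the state and parameter.

### 5.1 Partially observed diffusions

Consider a uniformly elliptic diffusion whose coefficients are bounded, with bounded derivatives of every order in $(x,\theta)$. Simulate it with a fixed number $I$ of Euler steps between observations.

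The derivatives of $\Xi_t$ are bounded by polynomials in the Gaussian increments, which gives Assumption 2. The transition density is a composition of wrapped Gaussian densities, which gives Assumption 1. Both hold for every $s$. Exact inference for the discretised model therefore costs $O(T^{1+\eta})$ per iteration, whatever the values of $k$ and $I$.

### 5.2 Chaotic dynamics with an arbitrary noise generator

Let $X_t=F_\theta(X_{t-1})+\xi(A_t)$ modulo $1$, where $F$ has bounded derivatives of every order. Suppose that $\xi$ is measurable and that $\xi(A_t)$ has an unknown smooth positive density. The assumptions again hold for every $s$.

This includes $F_\theta(x)=2x+\theta$, for which nearby trajectories driven by common noise separate exponentially fast. Quasi-Monte Carlo filters [8] exploit regularity of the simulator in its noise, whereas none is available here.

## 6 Discussion

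For smooth, strongly mixing implicit models, the worst-case cost of exact inference is quadratic with independent simulation and almost linear with common random numbers. Neither the exponent $3/2$ nor the deterioration towards $2$ with the state dimension is intrinsic to correlated methods.

The result concerns a new algorithm, and does not settle the rates suggested in [7] for the Hilbert sort. We have not shown that the exponent $k/(k+2s)$ is optimal for finite $s$. The constants grow at least exponentially with $k$, and we make no claim about running times at moderate $T$. Finally, the efficiency proof uses compactness and strong mixing, so it does not cover the Heston and linear Gaussian examples of [7].

## A Supplementary Material

### A.1 Notation

The constant $C$ may depend on $k,s,d,\epsilon$, the constants in the assumptions and a moment order $p$. It never depends on $T$, on time indices or on parameter values. We write $\asymp$ for equality up to such constants and $\operatorname{osc}f=\sup f-\inf f$.

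A quantity is *negligible* if it is uniformly $O(T^{-j})$ for every $j$. In Sections A.3–A.5 we may assume that $T$ is large. Put
$$
\delta=T^{-\epsilon/4},\qquad \beta=r^s/\delta+1/T .
$$
By (2), $r^s\le T^{-s/(k+2s)}\le\delta^4$ and $Tr^{2s}/N\le\delta^4$. Consequently
$$
M^{-1/2}\le\delta^2,\qquad r^{-k}\le CT,\qquad \beta\to0,\qquad T\beta^2/N\le4\delta^2 .\tag{6}
$$

### A.2 Proof of Proposition 1

Run Algorithm 1 on $(0,T]$ with $V\sim\mathbb P$. Let $(j_t,i_t)$ describe the ancestry of the chosen terminal particle, and let $a$ be its noise path. Given the pool, the probability of a complete outcome contains the factor
$$
\frac1N\prod_{t=1}^T\frac{w_t^{j_{t-1}i_t}}{NM\bar w_t}
$$
for this ancestry. Multiplying it by $\widehat Z$ gives $G_\theta(a)/(N^{T+1}M^T)$, because the functions $\psi_t$ telescope and $\psi_0=\psi_T=1$. This holds however the $\psi_t$ depend on the pool. The remaining factors are those of the conditional run.

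It follows that $\bar\pi_\theta$ has density $\widehat Z/Z(\theta)$ with respect to the law of the unconditional run. Summing over selections also gives
$$
\mathbb E(\widehat Z\mid U)=Z^U(\theta),\qquad
\bar\pi_\theta(\mathrm dV)=\frac{Z^U(\theta)}{Z(\theta)}\,\mathbb P(\mathrm dV).\tag{7}
$$
In particular, the variables of Step 3 have density $1/W'$ with respect to $\bar\pi_{\theta'}$.

Fix the pilot, and write $\xi,\xi'$ for the variables of Steps 2 and 3. At stationarity, accepted moves have measure
$$
\min\left\{\frac{\pi(\theta)q(\theta,\theta')}{W'},\frac{\pi(\theta')q(\theta',\theta)}{W}\right\}
\bar\pi_\theta(\mathrm d\xi)\,\bar\pi_{\theta'}(\mathrm d\xi')\,\mathrm d\theta\,\mathrm d\theta' .\tag{8}
$$
This is symmetric, since $S$ depends on $(\theta,\theta')$ only through their midpoint.

The ordinary conditional particle filter, started from $\mathbb Q_\theta$, likewise has density $W_0=\widehat Z/Z(\theta)$ with respect to its unconditional version [1]. So (8) also holds for the safeguard, with $W_0,W_0'$ in place of $W,W'$. Reversibility follows.

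Each attempted concatenation in the sampler for $\mathbb P_S$ succeeds with probability at least $e^{-2/L}$. By induction and Wald's identity, sampling $n$ sites takes on average at most
$$
(2n-1)\exp\big(2\lceil\log_2n\rceil/L\big)
$$
site draws and evaluations of factors. For $n=b_T+1$ and $\log T\le L\le T$, this is $O(T/L)$.

Algorithm 1 costs $O(LMN)$ per time step, so one factor costs $O(L^2MN)$. The pilot, the evaluation of $S(V)$ and the two full runs each cost $O(TLMN)$. The safeguard adds $O(T)$ in expectation. $\square$

### A.3 The pooled model on short windows

Put $z_{t,t'}=H_{t,t'}(x_*)$ and $\lambda=1-B^{-4}$. For $t<t'$, let $\kappa_{t,t'}$ be the density of $K_{t,t'}$ with respect to $\mu$.

We use the following fact twice. Let $f>0$, and consider the Markov kernel whose rows are proportional to $\kappa_t(x,x')f(x')\mu(\mathrm dx')$. Any two rows are within a factor $B^4$ of each other. The kernel therefore contracts oscillations by the factor $\lambda$.

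**Lemma 6.** *We have $H_{t,t'}\asymp z_{t,t'}$, $z_{t,j}z_{j,t'}\asymp z_{t,t'}$ for $t\le j\le t'$, and $z_{t-1,t}\asymp1$. For $t<t'$ and $\partial\in\mathcal D$,*
$$
\kappa_{t,t'}\asymp z_{t,t'},\qquad |\partial\kappa_{t,t'}|\le C(t'-t)z_{t,t'},
$$
$$
|\kappa_{t,t'}(x,y)\kappa_{t,t'}(x',y')-\kappa_{t,t'}(x,y')\kappa_{t,t'}(x',y)|\le C\lambda^{t'-t}z_{t,t'}^2 .
$$

*Proof.* Changing the two endpoints changes $\kappa_{t,t'}$ by a factor of at most $B^4$. This gives all the comparisons.

We have $|\partial\kappa_j|\le B^2\kappa_j$. In the integral defining $\kappa_{t,t'}$, a derivative in $x$ acts on the first factor only, while a derivative in $\theta$ produces $t'-t$ terms. This gives the derivative bound.

Finally, let $f_j(x)=\kappa_{j,t'}(x,y)/\kappa_{j,t'}(x,y')$. Then $f_{j-1}$ is obtained from $f_j$ by a Markov kernel of the form just described. Hence $\operatorname{osc}f_t\le B^2\lambda^{t'-t-1}$, which gives the last bound. $\square$

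Fix $\theta,\bar\theta$ as in Theorem 2. Call a window $(t,t']$ *good* if the following hold, the first three at both parameter values.

- **(G1)** $\|\log(H^U_{t,t'}/H_{t,t'})\|_\infty\le\delta$.
- **(G2)** $\|\widetilde H_{t,t'}/H^U_{t,t'}-1\|_\infty\le r^s/\delta$.
- **(G3)** If $t'\ge t+L$, then $\operatorname{osc}\log(H^U_{t,t'}/H^U_{t,t+L})\le T^{-2}$.
- **(G4)** The ratio $\phi=H^U_{t,t'}(x_*)/z_{t,t'}$, as a function of the parameter, satisfies $|\log\phi(\theta)-\log\phi(\bar\theta)|\le\delta T^{-1/2}$.

Goodness depends only on the part of the pool in the window.

**Lemma 7.** *Under $\mathbb P$, a window of length at most $3L$ fails to be good with negligible probability.*

*Proof.* The operator $K_t^U$ need not be close to $K_t$ in operator norm. However, it is close on any function that is independent of the pool at time $t$, and the backward recursions produce only such functions.

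Fix a parameter value and $p\ge2k$. For a random function $f$, define
$$
[f]_0=\sup_x\|f(x)\|_{L^p(\mathbb P)},\qquad [f]_1=[f]_0+\sum_{\partial\in\mathcal D}[\partial f]_0 .
$$
We also use $[\cdot]_0$ for functions of two states.

*Step 1: operator bounds.* Let $f$ and $F$ be random functions of one and two states, independent of the pool at time $t$. We claim that
$$
[(K_t^U-K_t)f]_i\le C\delta^2[f]_i\quad(i=0,1),\qquad
[\{(K_t^U)^{\otimes2}-K_t^{\otimes2}\}F]_0\le C\delta^2[F]_0 .\tag{9}
$$
For $i=1$ we need this only when the derivatives of $f$ are continuous and almost surely bounded. Assumption 2 then permits differentiation under the integral defining $K_tf$.

By the chain rule, each derivative of $\omega_t(x,u)f\{\Xi_t(x,u)\}$ is bounded by
$$
C\{1+\chi_t(u)\}^{s+1}\Big(|f|+\sum_{\partial\in\mathcal D}|\partial f|\Big)\{\Xi_t(x,u)\}.
$$
When $u\sim m$ is independent of $f$, conditioning on $u$ shows that this has $L^p$ norm at most $C[f]_1$. The undifferentiated term has norm at most $C[f]_0$. Given $f$, the $M$ summands of $K_t^Uf(x)$ are independent. The Marcinkiewicz–Zygmund inequality supplies the factor $CM^{-1/2}\le C\delta^2$, which proves the first bound.

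The quantity $(K_t^U)^{\otimes2}F$ is a double average over the pool. Its diagonal contributes at most $C[F]_0/M$. Its off-diagonal mean is an average, over permutations of the pool, of means of $\lfloor M/2\rfloor$ conditionally independent terms. The same inequality proves the second bound.

By Lemma 6 and Minkowski's inequality, for $0\le j-t\le3L$,
$$
[K_{t,j}f]_i\le CL^iz_{t,j}[f]_i\quad(i=0,1),\qquad
[K_{t,j}^{\otimes2}F]_0\le C\lambda^{j-t}z_{t,j}^2[F]_0 ,\tag{10}
$$
the last bound holding for antisymmetric $F$. Indeed, for such $F$ the product kernel may be replaced by half the determinant in Lemma 6.

We shall also use an elementary observation. If finite nonnegative numbers on a window of length at most $3L$ satisfy
$$
v_t\le c+\eta\sum_{j>t}v_j,\qquad 6L\eta\le1,\tag{11}
$$
then $\max_tv_t\le2c$.

*Step 2: (G1) and (G4).* Telescoping gives
$$
H^U_{t,t'}-H_{t,t'}=\sum_{j=t+1}^{t'}K_{t,j-1}(K_j^U-K_j)H^U_{j,t'} .
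$$
By (9) and (10), the numbers $v_t=[H^U_{t,t'}]_1/z_{t,t'}$ satisfy (11) with $c=CL$ and $\eta=CL\delta^2$. Substituting the resulting bound into the sum gives
$$
[H^U_{t,t'}]_1\le CLz_{t,t'},\qquad [H^U_{t,t'}-H_{t,t'}]_1\le CL^3\delta^2z_{t,t'} .\tag{12}
$$

By Fubini's theorem, $\mathbb E\|f\|^p_{W^{s,p}(\mathsf X)}\le C[f]_1^p$. Since $p\ge2k$, Morrey's inequality bounds the Hölder norm $\|f\|_{C^{1/2}}$ by $C\|f\|_{W^{1,p}}$. Thus, for any fixed $c>0$,
$$
\mathbb P\big(\|H^U_{t,t'}-H_{t,t'}\|_{C^{1/2}}>c\delta z_{t,t'}\big)\le C(L^3\delta/c)^p .
$$
As $p$ is arbitrary, this is negligible. Outside this event, for small enough $c$, we have (G1) and
$$
\|H^U_{t,t'}\|_{C^{1/2}}\le CLz_{t,t'} .\tag{13}
$$

By (12) and $|\nabla_\theta z_{t,t'}|\le CLz_{t,t'}$, we have $\|\nabla_\theta\phi\|_{L^p}\le CL^4\delta^2$ at every parameter value. Integrating along the segment from $\bar\theta$ to $\theta$ gives
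$$
\|\phi(\theta)-\phi(\bar\theta)\|_{L^p}\le CL^5\delta^2T^{-1/2}.
$$
Markov's inequality and (G1) now give (G4).

*Step 3: (G2).* We use the standard interpolation estimate
$$
\|f-\mathcal If\|_\infty\le Cr^{s-k/p}\|f\|_{W^{s,p}},\qquad p>k;
$$
see [4, Sections 4.3–4.4]. With (12), it yields
$$
\big\|\,\|(\mathcal I-1)H^U_{t,t'}\|_\infty\big\|_{L^p}\le CLr^{s-k/p}z_{t,t'} .\tag{14}
$$
The error $e_t=\widetilde H_{t,t'}-H^U_{t,t'}$ satisfies $e_{t'}=0$ and $e_{t-1}=\mathcal IK_t^Ue_t+(\mathcal I-1)H^U_{t-1,t'}$. Hence
$$
e_t=\sum_{j=t+1}^{t'}K_{t,j-1}\big\{(\mathcal IK_j^U-K_j)e_j+(\mathcal I-1)H^U_{j-1,t'}\big\}.
$$

The value $\mathcal If(x)$ is a combination of nodal values whose coefficients have bounded absolute sum. Moreover, $\|(\mathcal I-1)\kappa_j(\cdot,y)\|_\infty\le Cr$. Writing
$$
\mathcal IK_j^U-K_j=\mathcal I(K_j^U-K_j)+(\mathcal I-1)K_j,
$$
we obtain $[(\mathcal IK_j^U-K_j)e_j]_0\le C(\delta^2+r)[e_j]_0$. Applying (11) to $[e_t]_0/z_{t,t'}$ gives
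$$
[e_t]_0\le CL^2r^{s-k/p}z_{t,t'} .
$$

Since $\mathcal I$ is a projection, $e_t=\mathcal Ie_t+(\mathcal I-1)H^U_{t,t'}$. The supremum of the first term is controlled by the values of $e_t$ at $Cr^{-k}$ nodes. Together with (14), this gives
$$
\big\|\,\|e_t\|_\infty\big\|_{L^p}\le CL^2r^{s-2k/p}z_{t,t'} .
$$
By (6), the probability that (G1) holds and (G2) fails is at most $CT^2(L^2\delta)^p$. This is negligible.

*Step 4: (G3).* Put $t^*=t+L\le t'$. For $t\le j\le t^*$, define
$$
F_j(x,x')=H^U_{j,t'}(x)H^U_{j,t^*}(x')-H^U_{j,t^*}(x)H^U_{j,t'}(x').
$$
These functions are antisymmetric and satisfy $F_{j-1}=(K_j^U)^{\otimes2}F_j$. Also $[F_{t^*}]_0\le Cz_{t^*,t'}$, by the second bound in (12).

Telescope as in Step 2, using the tensor bounds in (9) and (10). The numbers
$$
v_j=[F_j]_0\big/\big(\lambda^{t^*-j}z_{j,t^*}^2z_{t^*,t'}\big)
$$
satisfy (11) with $c=C$ and $\eta=C\delta^2$. Therefore
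$$
[F_t]_0\le C\lambda^Lz_{t,t^*}z_{t,t'} .
$$

The factor $\lambda^L$ is negligible. Outside an event of negligible probability, we thus have $|F_t(x,x_*)|\le T^{-3}z_{t,t^*}z_{t,t'}$ at all $O(T^{6k})$ points of a $T^{-6}$-net. By (13), the bound extends to every $x$ with $CLT^{-3}$ in place of $T^{-3}$. Dividing by $H^U_{t,t^*}(x)H^U_{t,t'}(x_*)$ and using (G1) proves (G3). $\square$

### A.4 Accuracy of the pooled filter

Let $\zeta$ be the mean of $N$ independent, identically distributed positive variables, divided by its expectation. Suppose that their logarithms lie in an interval of length $v\le C$.

Changing one variable changes $\log\zeta$ by at most $Cv/N$. Also $|\mathbb E\log\zeta|\le C\operatorname{Var}(\zeta)\le Cv^2/N$. The bounded differences inequality therefore gives
$$
\mathbb E(\zeta^\tau)\le\exp(C\tau^2v^2/N),\qquad|\tau|\ge1 .\tag{15}
$$

**Lemma 8.** *Suppose that all windows of length at most $2L$ in $(t',t'']$ are good. At either $\theta$ or $\bar\theta$, and for $|\tau|\ge1$,*
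$$
\mathbb E\left[\left\{\widehat Z_{t',t''}\big/H^U_{t',t''}(x_*)\right\}^\tau\,\Big|\,U\right]\le\exp\{C\tau^2\delta^2(t''-t')/T\}.
$$

*Proof.* Let $f_t=H^U_{t,t''}/\psi_t$. For $t+L\le j<t''$, the ratio $H^U_{t,j+1}(x)/H^U_{t,j}(x)$ is a weighted average of values of $H^U_{j-L,j+1}/H^U_{j-L,j}$. By (G3), its logarithm has oscillation at most $T^{-2}$. Summing over $j$ and using (G2), we obtain
$$
\operatorname{osc}\log f_t\le C\beta,\qquad t'<t\le t'' .
$$

Let $\bar f_t=N^{-1}\sum_jf_t(X_t^j)$. Given the pool and the earlier particles, its summands are independent and identically distributed, and its mean is $\bar f_{t-1}/\bar w_t$. Since $\bar f_{t''}=1$ and $\bar f_{t'}=H^U_{t',t''}(x_*)$,
$$
\frac{\widehat Z_{t',t''}}{H^U_{t',t''}(x_*)}=\prod_{t=t'+1}^{t''}\frac{\bar f_t}{\bar f_{t-1}/\bar w_t}.
$$
Apply (15) conditionally to each factor, and then use (6). $\square$

The ordinary particle filter has the same decomposition, with averages of $\omega_t(x,u)H_{t,T}\{\Xi_t(x,u)\}$ over conditionally independent pairs of an ancestor and a noise value. The logarithms of these variables lie in an interval of length $C$. With $T$ particles, (15) bounds the third moment of $\widehat Z/Z(\theta)$ by a constant. Hence, for the conditional run of the safeguard with $a\sim\mathbb Q_\theta$,
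$$
\mathrm E(W_0^2)\le C .\tag{16}
$$

### A.5 Proof of Theorem 2 and Corollary 3

Define, as functions of the parameter,
$$
\gamma_b=\frac{z_{t_{b-1},t_{b+1}}}{z_{t_b,t_{b+1}}},\qquad
\gamma_b^U=\frac{H^U_{t_{b-1},t_{b+1}}(x_*)}{H^U_{t_b,t_{b+1}}(x_*)} .
$$
Let $E_b$ be the event that all windows in $(t_{b-1},t_{b+2}]$ are good and that
$$
|\log\{\widehat\gamma_b/\gamma_b(\bar\theta)\}|\le1/(2L).
$$
It depends only on $(V_b,V_{b+1},V_{b+2})$. Put $E=\bigcap_bE_b$. Call a pool *good* if all windows of length at most $2L$ are good. This holds on $E$.

*Step 1: $E^c$ has negligible probability under $\mathbb P$, $\mathbb P_S$, $\bar\pi_\theta$ and $\bar\pi_{\bar\theta}$.*

Under $\mathbb P$, the windows are good by Lemma 7, and (G1) gives $|\log(\gamma^U_b/\gamma_b)|\le2\delta$. Lemma 8 with $\tau=\pm1/\delta$ gives $|\log\{\widehat\gamma_b/\gamma_b^U(\bar\theta)\}|\le\sqrt\delta$, except with probability $Ce^{-1/\sqrt\delta}$. Hence $\mathbb P(E_b^c)$ is negligible.

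At most four factors of $S$ involve three consecutive sites. For every pilot we therefore have $\mathbb P_S(E_b^c)\le e^{8/L}\mathbb P(E_b^c)$.

By (7), under $\bar\pi_\theta$ the variables in the blocks forming $(t,t']=(t_{b-1},t_{b+2}]$ have density
$$
K_{0,t}K^U_{t,t'}H_{t',T}(x_*)/Z(\theta)\le Cz_{t',T}\,K_{0,t}H^U_{t,t'}(x_*)/Z(\theta)
$$
with respect to $\mathbb P$. By Lemma 6 and the second bound in (12), this density has $L^2$ norm at most $C$. Thus $\bar\pi_\theta(E_b^c)\le C\,\mathbb P(E_b^c)^{1/2}$, and the same holds at $\bar\theta$. A union bound completes the step.

*Step 2: factorisation.* Evaluating all functions at $x_*$, we have
$$
\prod_{b=1}^{b_T}\gamma_b^U=H^U_{0,t_1}\prod_{b<b_T}\frac{H^U_{t_{b-1},t_{b+1}}}{H^U_{t_{b-1},t_b}},\qquad
Z^U=H^U_{0,t_1}\prod_{b<b_T}\frac{H^U_{0,t_{b+1}}}{H^U_{0,t_b}} .
$$
The $b$th factor of the second product is a weighted average over $x$ of $H^U_{t_{b-1},t_{b+1}}(x)/H^U_{t_{b-1},t_b}(x)$. For a good pool, (G3) therefore gives the first of the bounds
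$$
\Big|\log Z^U-\sum_b\log\gamma_b^U\Big|\le\frac1T,\qquad
\Big|\log Z-\sum_b\log\gamma_b\Big|\le\frac1T ,\tag{17}
$$
at both parameter values. The second follows in the same way, since the tensor bound in (10) gives (G3) with $H$ in place of $H^U$.

Given the pool, the runs defining the $\widehat\gamma_b$ are independent, and their windows have total length at most $3T$. For a good pool, Lemma 8 and (17) give
$$
\mathbb E\Big[\Big\{\prod_b\widehat\gamma_b\Big/Z^U(\bar\theta)\Big\}^\tau\,\Big|\,U\Big]\le e^{C\tau^2\delta^2},\qquad|\tau|\ge1 .\tag{18}
$$

*Step 3: the normalising constant.* By Step 1, we may fix a pilot $V^0\in E$. Put $c_0=\prod_b\widehat\gamma_b(V^0)$. For $V\in E$ no factor is truncated, so $c_0S(V)=\prod_b\widehat\gamma_b(V)$. By (18) with $\tau=1$,
$$
c_0\,\mathbb E(S)\,\mathbb P_S(E)=\mathbb E\Big(1_E\prod_b\widehat\gamma_b\Big)\le e^{C\delta^2}\,\mathbb E\{Z^U(\bar\theta)\}=e^{C\delta^2}Z(\bar\theta).
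$$
Since $\mathbb P_S(E^c)$ is negligible,
$$
c_0\,\mathbb E(S)/Z(\bar\theta)\le e^{C\delta^2}.\tag{19}
$$

*Step 4: changing the parameter.* Let
$$
D=\log\frac{Z^U(\theta)/Z(\theta)}{Z^U(\bar\theta)/Z(\bar\theta)} .
$$
By (7), $e^D$ is the density of the law of $V$ under $\bar\pi_\theta$ with respect to its law under $\bar\pi_{\bar\theta}$. Let $\Delta_b$ be
$$
\log\frac{\gamma_b^U(\theta)/\gamma_b(\theta)}{\gamma_b^U(\bar\theta)/\gamma_b(\bar\theta)}
$$
truncated to $[-2\delta T^{-1/2},2\delta T^{-1/2}]$, and put $\Sigma=\sum_b\Delta_b$. By (G4) and (17), $|D-\Sigma|\le4/T$ on $E$.

Under $\bar\pi_\theta$, let $X_t$ be the states of the conditioned path. The process $(X_t,U_t)$ is Markov, and its next value depends on the past only through $X_t$. The transitions of $X_t$ have rows proportional to $\kappa_t(x,x')H_{t,T}(x')\mu(\mathrm dx')$, so they contract oscillations by $\lambda$.

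Reveal this process one block at a time. The variable $\Delta_j$ depends only on blocks $j$ and $j+1$. For $j>b$, its conditional mean given the first $b$ blocks is a function of $X_{t_b}$ with oscillation at most $4\delta T^{-1/2}\lambda^{(j-b-1)L}$. The Doob martingale of $\Sigma$ thus has at most $T$ increments, each bounded by $C\delta T^{-1/2}$.

Writing $\bar\Sigma$ for the mean of $\Sigma$, the Azuma–Hoeffding bound gives
$$
\mathrm E_{\bar\pi_\theta}\,e^{\tau(\Sigma-\bar\Sigma)}\le e^{C\tau^2\delta^2},\qquad\tau\in\mathbb R.\tag{20}
$$
Taking $\tau=-1$,
$$
\bar\pi_{\bar\theta}(E)=\mathrm E_{\bar\pi_\theta}(1_Ee^{-D})\le\exp(C\delta^2-\bar\Sigma).
$$
The left side differs from $1$ by a negligible amount, so $\bar\Sigma\le C\delta^2$. Taking $\tau=1/\delta$ in (20) now shows that $\bar\pi_\theta(D>\sqrt\delta)$ is negligible.

*Step 5: conclusion.* On $E$,
$$
W=\frac{\widehat Z}{Z^U(\theta)}\times e^D\times\frac{Z^U(\bar\theta)}{\prod_b\widehat\gamma_b}\times\frac{c_0\,\mathbb E(S)}{Z(\bar\theta)} .
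$$
Given a good pool, the moment of order $1/\delta$ of the first factor under $\bar\pi_\theta$ equals its moment of order $1+1/\delta$ under an unconditional run. This is bounded by Lemma 8. The variates $R_b$ have the same conditional law under $\bar\pi_\theta$ as under $\mathbb P$, so (18) bounds the moment of order $1/\delta$ of the third factor.

By Markov's inequality, Step 4 and (19), each of the four factors is at most $e^{\sqrt\delta}$ outside an event of negligible probability. As $\sqrt\delta=T^{-\epsilon/8}$, Theorem 2 follows.

For Corollary 3, the variables of Step 3 have density $1/W$ with respect to $\bar\pi_\theta$. Given the pilot, the total variation distance between these laws is $\mathrm E_{\bar\pi_\theta}(1-1/W)_+$. Average over the pilot and apply Theorem 2. $\square$

### A.6 Proof of Theorem 4

The cost bound follows from Proposition 1 and (2). For (4) we compare Dirichlet forms; related bounds for ordinary PM chains are given in [22].

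For a reversible kernel, let $\mathcal E(F)$ be half the stationary mean squared increment of $F$. For centred $h$, the spectral theorem gives
$$
\tfrac12\operatorname{Var}_\pi(h)\,(1+\mathrm{IF})=\sup_{F\in L^2}\{2\langle h,F\rangle-\mathcal E(F)\}.\tag{21}
$$

Fix a pair $(\theta,\theta')$ allowed by Assumption 3. Draw a pilot and independent paths $A\sim\mathbb Q_\theta$ and $A'\sim\mathbb Q_{\theta'}$. Generate $W,W'$ from pooled conditional runs given these paths, and $W_0,W_0'$ from ordinary conditional runs. Put
$$
J=\frac{1-1/T}{\max(W,W')}+\frac{1/T}{\max(W_0,W_0')} .
$$
Let $\mathcal B$ be the event that $\max(W,W')>\exp(4T^{-\epsilon/8})$. By Theorem 2, (16) and the Cauchy–Schwarz inequality,
$$
\mathrm E(1/J)\le\frac{\exp(4T^{-\epsilon/8})}{1-1/T}+T\,\mathrm E\{(W_0+W_0')1_{\mathcal B}\}\le1+CT^{-\epsilon/8}=:\Gamma .
$$

For square integrable $F(\theta,a)$, let $\bar F(\theta)=\int F(\theta,a)\mathbb Q_\theta(\mathrm da)$. Another application of Cauchy–Schwarz gives
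$$
\{\bar F(\theta)-\bar F(\theta')\}^2\le\Gamma\,\mathrm E\big[J\{F(\theta,A)-F(\theta',A')\}^2\big].
$$
Multiply by $\frac12\pi(\theta)q(\theta,\theta')\alpha_{\rm ex}(\theta,\theta')$ and integrate. By (8) and its counterpart for the safeguard,
$$
\mathcal E_{Q_{\rm ex}}(\bar F)\le\Gamma\,\mathcal E_P(F).
$$
Since $\langle h,F\rangle=\langle h,\bar F\rangle$, it follows that
$$
2\langle h,F\rangle-\mathcal E_P(F)\le\Gamma\big\{2\langle h,\bar F/\Gamma\rangle-\mathcal E_{Q_{\rm ex}}(\bar F/\Gamma)\big\}.
$$
Taking suprema in (21) proves (4).

For $v\in[-1,1)$ we have $1+2\sum_{j=1}^{n-1}(1-j/n)v^j\le2/(1-v)$. Integrating against the spectral measure shows that, at stationarity,
$$
n\operatorname{Var}(\bar h_n)\le\operatorname{Var}_\pi(h)\{1+\mathrm{IF}(h,P)\}.
$$
By Corollary 3, the initial law is within $CT^{-\epsilon/8}$ of $\nu(\mathrm d\theta)\mathbb Q_\theta(\mathrm da)$. The latter is at most $\Lambda$ times the invariant law. Chebyshev's inequality and (4) give (5). $\square$

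### A.7 Proof of Theorem 5

(i) Take the uniform prior on $(-1,1)$ and let $0<\alpha\le1/(2T)$. In the two models, the states are independent with densities
$$
1\pm\alpha\sin(\sqrt T\theta)(2x-1),\qquad x\in[0,1],
$$
and are simulated by inversion.

Each observation consists of an $\mathcal N(\theta,1)$ variable and an independent Bernoulli variable with mean $(1+x)/3$. Take all observed values to be $(0,1)$. The weight is then proportional to $e^{-\theta^2/2}(1+x)$. Nothing depends on the previous state, and $\alpha\sqrt T\le1/2$, so the assumptions hold with universal constants.

In the variable $v=\sqrt T\theta$, the posteriors are
$$
\pi_\pm(v)\propto e^{-v^2/2}\{1\pm\alpha\sin(v)/9\}^T,\qquad |v|<\sqrt T .
$$
The second factor is bounded above and below by universal positive constants. Take $h=\sin v$. The binomial expansion gives
$$
\sin(v)\big[\{1+\alpha\sin(v)/9\}^T-\{1-\alpha\sin(v)/9\}^T\big]\ge2T\alpha\sin^2(v)/9 .
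$$
Hence $\pi_+(h)=-\pi_-(h)\ge c_1T\alpha$ for a universal $c_1>0$.

Choose $\alpha=2/(c_1T\sqrt n)$, which is allowed for $n\ge n_0=16/c_1^2$. The sign of the estimate then identifies the model with probability at least $3/4$. The Kullback–Leibler divergence between the two laws of the algorithm's transcript is therefore at least $\frac12\log3$.

One request contributes at most the chi-squared divergence between the two transition densities, which is at most $8\alpha^2/3$. By the chain rule, the expected number of requests is at least $3\log3/(16\alpha^2)\ge cnT^2$.

(ii) Let $u=(u^1,u^2)$ be uniform on $[0,1]^2$. Take $\Xi_t=u^1$ and $\omega_t=1+\zeta(u^2)/2$, where $\zeta$ takes values in $\{-1,1\}$ and has mean $\pm2/T$. Then $Z=(1\pm1/T)^T$. The ratio of these two values is at least $e^2>4$, so an estimate within a factor of two identifies the sign.

Divide $[0,1]$ into $2Tj$ equal cells. Let $\zeta=1$ on a uniformly random set of $j(T\pm2)$ cells, and $\zeta=-1$ elsewhere. As $j\to\infty$, the values in the first $n$ distinct cells examined converge in total variation to independent signs with mean $\pm2/T$. These two product laws have Kullback–Leibler divergence at most $Cn/T^2$.

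Success with probability $3/4$ requires total variation distance at least $1/2$. Pinsker's inequality gives $n\ge cT^2$. $\square$
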